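\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rmD}{\mathrm{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Saddle Avoidance Follows from One Matrix Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a one-page proof of the theorem of Lee, Panageas, Piliouras, Simchowitz, Jordan and Recht that almost no orbit of a $C^1$ local diffeomorphism converges to an unstable fixed point. Solving one linear matrix equation shows that the points trapped near such a fixed point meet each line in a certain direction at most once, and Fubini's theorem then applies. The proof keeps the full generality of the theorem, and uses no invariant manifold, no splitting into stable and unstable subspaces, and no adapted norm.
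\end{abstract}

\section{Introduction}

A first-order method started at a random point is not expected to converge to a saddle point. Lee et al.\ \cite{lee2017} justified this expectation, for strict saddles and for six algorithms, by one theorem on dynamical systems \cite[Theorem 2]{lee2017}. If $g$ is a $C^1$ self-map of a manifold whose differential is everywhere invertible, then the points whose orbits converge to an unstable fixed point form a set of measure zero. The fixed points need not be isolated or hyperbolic. Their proof rests on the center-stable manifold theorem, which carries nearly all of the difficulty.

The point of this paper is that elementary linear algebra can do the work of that theorem. Let $A$ be the differential of $g$ at an unstable fixed point. For a suitable $r>1$ we solve
\[
A^TQA-rQ=\Id
\]
for a symmetric matrix $Q$. The form $v^TQv$ is positive at some vector $u$. Evaluated on the difference of two orbits that start apart in the direction $u$, it grows at least like $r^k$ as long as both stay near the fixed point. So they cannot both stay. The complete proof is Section~\ref{sec:main}, which does not depend on the other sections.

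\subsection{Related work}

The results for gradient descent in \cite{lee2016,panageas2017} and the general theorem in \cite{lee2017} all invoke the center-stable manifold theorem \cite{hps,shub}. Later work on varying step-sizes and stochastic methods proves its own substitutes \cite{panageas2019,musat2026,qiu2026}. The simplest complete proof that we know in this literature is that of Mu\c{s}at and Boumal \cite{musat2026}, specialized to a single map. They observe that a Lipschitz graph is enough, so that smoothness of the invariant set need not be proved. Their argument splits the space into center-stable and unstable subspaces with suitable norms, modifies the map by a cutoff, shows that a graph transform is well defined and contracts a function space, and shows that orbits off the resulting graph escape. Qiu, Ma, Milzarek and Zhang \cite{qiu2026} obtain a Lipschitz graph by the Lyapunov--Perron method instead. None of these steps occurs below.

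Our ingredients are classical. Comparing two orbits through a cone is part of the standard theory of invariant manifolds \cite{hps}, and Lewowicz \cite{lewowicz} and Zgliczy\'nski \cite{zgliczynski} express such comparisons by Lyapunov functions of two points and by quadratic forms. The closest formulation is that of Capi\'nski and Wasieczko \cite[Definition 6 and Lemma 10]{capinski}. For forms attached to a given splitting of the coordinates, it contains our inequality \eqref{eq:cone} and its derivation from a matrix inequality. In optimization, Jin et al.\ \cite{jin2017} bound the volume of the region where gradient descent stalls by coupling two orbits displaced along an eigenvector of the Hessian. The matrix equation is a Stein, or discrete Lyapunov, equation \cite{stein}. Shifting such an equation to make it solvable, and applying its solution to a \emph{single} orbit, is the classical way to prove instability from the linearization \cite{lyapunov}; see also \cite[Section 4.3]{khalil}. The passage from the local statement to the global one follows \cite{panageas2017,lee2017}.

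What we add is the combination, which to our knowledge has not been used for this theorem. It makes two separate savings. First, comparing trapped orbits with one another removes the need to construct a graph that contains them. The usual cone argument would achieve this much, but it would still require the decomposition into generalized eigenspaces, norms adapted to the Jordan blocks, and an estimate for each component. Second, the matrix equation removes those three steps too. It needs only one eigenvector, and the fact that a linear operator in finite dimension has finitely many eigenvalues.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:intuition} explains the idea on a quadratic objective. Section~\ref{sec:main} proves the theorem. Section~\ref{sec:algs} checks its hypotheses for the six algorithms of \cite{lee2017}, so that the consequences for optimization are also proved here. Section~\ref{sec:conclusion} discusses the limits of the method.

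\section{Preliminaries}
\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and $M\succeq N$ when $M-N$ is positive semidefinite. The objective $f:\cX\to\R$ is $C^2$. An algorithm is a map $g:\cX\to\cX$, with iterates $x_k=g^k(x_0)$, and its step-size $\alpha$ is always positive.

\begin{definition}[Strict Saddle]
A point $x^*$ is a strict saddle of $f$ if $\nabla f(x^*)=0$ and $\nabla^2f(x^*)$ has a negative eigenvalue. On a Riemannian manifold we use the Riemannian gradient $\nabla_Rf$ and Hessian $\nabla_R^2f$. The set of strict saddles is $\cX^*$.
\end{definition}

\begin{definition}[Global Stable Set]
$W_g$ is the set of all $x_0$ for which $g^k(x_0)$ converges to a point of $\cX^*$.
\end{definition}

\section{Intuition}
\label{sec:intuition}

Take $f(x)=\frac12x^THx$ with $H$ diagonal. Gradient descent multiplies by $A=\Id-\alpha H=\diag(a_1,\dots,a_d)$. If the origin is a strict saddle, then one of the entries, say $a_1$, exceeds one. Choose $r\in(1,a_1^2)$ different from every $a_i^2$, and set
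\[
q(v)=\sum_{i=1}^d\frac{v_i^2}{a_i^2-r},
\qquad\text{so that}\qquad
q(Av)=r\,q(v)+\norm{v}^2 .
\]
The form $q$ is positive on the first axis, and once positive it grows geometrically. The spare term $\norm{v}^2$ absorbs a small perturbation of $A$, so the growth persists for a non-quadratic objective near its saddle.

Applied to $v=x_k-x^*$, this shows that the points in a cone with vertex $x^*$ escape. That is instability, but it says nothing about the points outside the cone. We apply it instead to the difference $v=x_k-y_k$ of two orbits. Then \emph{every} trapped point is the vertex of a cone free of other trapped points, and a set with this property has no volume.

A general differential may have complex eigenvalues and Jordan blocks, and the formula for $q$ is then unavailable. But we used only the identity that $q$ satisfies. That identity is a linear equation in $q$, and we can solve it without putting $A$ in any normal form.

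\section{A Matrix Equation and Unstable Fixed Points}
\label{sec:main}

\subsection{Setup}

Let $\cX$ be a second countable $d$-dimensional manifold without boundary, of class at least $C^1$, and let $g:\cX\to\cX$ be $C^1$. A set $E\subset\cX$ has measure zero, written $\mu(E)=0$, if it is Lebesgue null in every chart. Recall that $C^1$ maps between $d$-dimensional manifolds, being locally Lipschitz in charts, send such sets to such sets. Recall also that, by second countability, every family of open subsets of $\cX$ has a countable subfamily with the same union.

\begin{lemma}
\label{lem:preimage}
If $\det(\rmD g(x))\ne0$ for all $x$, then $\mu(E)=0$ implies $\mu(g^{-1}(E))=0$.
\end{lemma}
\begin{proof}
By the inverse function theorem, $\cX$ is covered by open sets $V_i$ that $g$ maps diffeomorphically onto open sets, and countably many suffice. Each $g^{-1}(E)\cap V_i$ has measure zero, since it is the image of $E\cap g(V_i)$ under the $C^1$ map $(g|_{V_i})^{-1}$.
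\end{proof}

\subsection{Unstable Fixed Points}

\begin{definition}[Unstable Fixed Point, Trapped Set]
A fixed point $x^*$ of $g$ is unstable if $\rmD g(x^*)$ has an eigenvalue $\lambda\in\mathbb C$ with $|\lambda|>1$. The set of these points is $\cA_g^*$. The trapped set of an open set $B$ is $S(B)=\bigcap_{k\ge0}g^{-k}(B)$, the Borel set of points whose whole orbit lies in $B$.
\end{definition}

\begin{lemma}
\label{lem:form}
Let $A$ be a real $d\times d$ matrix with an eigenvalue $\lambda\in\mathbb C$ such that $|\lambda|>1$. There are a number $r>1$, a real symmetric matrix $Q$ and a vector $u\in\R^d$ such that $u^TQu>0$ and
\begin{equation}
\label{eq:stein}
A^TQA-rQ=\Id .
\end{equation}
\end{lemma}
\begin{proof}
The linear operator $Q\mapsto A^TQA$ on real symmetric matrices has finitely many eigenvalues. Choose $r\in(1,|\lambda|^2)$ that is not one of them. Then \eqref{eq:stein} has a solution $Q$. Let $Aw=\lambda w$, where $w=a+ib\ne0$ and $a,b\in\R^d$. Multiplying \eqref{eq:stein} by $\overline{w}^{\,T}$ on the left and by $w$ on the right gives
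\[
(|\lambda|^2-r)\,(a^TQa+b^TQb)=\norm{a}^2+\norm{b}^2>0 .
\]
So one of $a$ and $b$ serves as $u$.
\end{proof}

\begin{lemma}
\label{lem:trapped}
Every $x^*\in\cA_g^*$ has an open neighborhood $B$ with $\mu(S(B))=0$.
\end{lemma}
\begin{proof}
Identify a chart domain $U\ni x^*$ with an open subset of $\R^d$. Take $r,Q,u$ from Lemma~\ref{lem:form} for $A=\rmD g(x^*)$, and put $q(v)=v^TQv$. By \eqref{eq:stein} and continuity, there is an $\epsilon>0$ such that $M^TQM-rQ$ is positive definite whenever $\norm{M-A}\le\epsilon$. Let $B\subset U\cap g^{-1}(U)$ be an open ball around $x^*$ on which $\norm{\rmD g-A}\le\epsilon$.

For $x,y\in B$ we have $g(x)-g(y)=M(x-y)$, where $M=\int_0^1\rmD g(y+t(x-y))\,dt$ is within $\epsilon$ of $A$. Hence
\begin{equation}
\label{eq:cone}
q\big(g(x)-g(y)\big)\ge r\,q(x-y).
\end{equation}
For $x,y\in S(B)$ we may iterate this, and obtain for every $k$
\[
q(x-y)\le r^{-k}\,q\big(g^k(x)-g^k(y)\big)\le r^{-k}\norm{Q}(\diam B)^2 .
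\]
Thus $q(x-y)\le0$. Since $q(tu)>0$ for $t\ne0$, each line parallel to $u$ contains at most one point of the Borel set $S(B)$. By Fubini's theorem, $\mu(S(B))=0$.
\end{proof}

\begin{theorem}[{\cite[Theorem 2]{lee2017}}]
\label{thm:main}
Let $g:\cX\to\cX$ be $C^1$, with $\det(\rmD g(x))\ne0$ for all $x\in\cX$. Then
\[
\mu\big(\{x_0:\ \lim_k g^k(x_0)\in\cA_g^*\}\big)=0 .
\]
\end{theorem}
\begin{proof}
Countably many of the neighborhoods from Lemma~\ref{lem:trapped}, say $B_1,B_2,\dots$, cover $\cA_g^*$. If the orbit of $x_0$ converges to a point of $\cA_g^*$, then the limit lies in some open set $B_i$, so $g^k(x_0)\in S(B_i)$ for some $k$. The set in question is therefore contained in $\bigcup_{i,k}g^{-k}(S(B_i))$. Every set in this countable union has measure zero, by Lemma~\ref{lem:trapped} and $k$ applications of Lemma~\ref{lem:preimage}.
\end{proof}

\begin{corollary}
\label{cor:main}
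Suppose that $g$ is $C^1$ and that
\begin{equation}
\label{eq:conditions}
\det(\rmD g(x))\ne0\ \text{ for all }x\in\cX,
\qquad\text{and}\qquad
\cX^*\subset\cA_g^* .
\end{equation}
Then $\mu(W_g)=0$.
\end{corollary}
\begin{proof}
$W_g$ is a subset of the set in Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Invertibility of $\rmD g$ is used only in Lemma~\ref{lem:preimage}. That lemma still holds when $\det(\rmD g)\neq0$ almost everywhere: apply its proof to the open set where the determinant is nonzero. So the same argument gives this known strengthening of Theorem~\ref{thm:main} (see \cite{musat2026}), even when $\rmD g$ is singular at the fixed points.
\end{remark}

\section{Application to Optimization}
\label{sec:algs}

The proof of the main theorem is complete. We now verify \eqref{eq:conditions} for each algorithm treated in \cite{lee2017}, with the same step-sizes. The results of this section are theirs, and so are the calculations, apart from shortcuts for coordinate descent and mirror descent. Throughout, $x^*$ is a strict saddle, $H$ is the Hessian of $f$ at $x^*$, and $h<0$ is an eigenvalue of $H$.

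\subsection{Gradient Descent and Proximal Point}

On $\cX=\R^d$, gradient descent is the map $g(x)=x-\alpha\nabla f(x)$, and the proximal point method is the map $g(x)=\arg\min_z\{f(z)+\frac1{2\alpha}\norm{z-x}^2\}$.

\begin{assumption}
\label{as:gd}
$\norm{\nabla^2f(x)}\le L$ for all $x$, and $\alpha L<1$.
\end{assumption}

\begin{proposition}
Under Assumption~\ref{as:gd}, both maps are $C^1$ and satisfy \eqref{eq:conditions}.
\end{proposition}
\begin{proof}
The matrices $\Id\pm\alpha\nabla^2f(x)$ are positive definite. Gradient descent has differential $\Id-\alpha\nabla^2f(x)$ and fixes $x^*$, where $1-\alpha h>1$ is an eigenvalue.

The proximal objective is strongly convex, so $g(x)$ is the unique solution $z$ of $z+\alpha\nabla f(z)=x$. Thus $g$ fixes $x^*$, and by the inverse function theorem it is $C^1$ with $\rmD g(x)=(\Id+\alpha\nabla^2f(g(x)))^{-1}$. At $x^*$ this has the eigenvalue $(1+\alpha h)^{-1}>1$.
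\end{proof}

\begin{corollary}
Under Assumption~\ref{as:gd}, $\mu(W_g)=0$ for gradient descent and for proximal point.
\end{corollary}

\subsection{Coordinate and Block Coordinate Descent}

Partition the coordinates of $\R^d$ into $b$ blocks, with orthogonal projectors $P_1,\dots,P_b$. One sweep of block coordinate descent is $g=g_b\circ\dots\circ g_1$, where $g_i(x)=x-\alpha P_i\nabla f(x)$. Coordinate descent is the case of blocks of size one.

\begin{assumption}
\label{as:bcd}
$\norm{P_i\nabla^2f(x)P_i}\le L_b$ for all $i$ and $x$, and $\alpha L_b<1$.
\end{assumption}

\begin{proposition}
Under Assumption~\ref{as:bcd}, $g$ is $C^1$ and satisfies \eqref{eq:conditions}.
\end{proposition}
\begin{proof}
Each $g_i$ is $C^1$ and fixes $x^*$. The identity $\det(\Id-XY)=\det(\Id-YX)$ and $P_i^2=P_i$ give $\det(\rmD g_i)=\det(\Id-\alpha P_i\nabla^2f\,P_i)>0$. So $\rmD g$ is invertible by the chain rule.

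Let $J=\rmD g(x^*)$. As in \cite{lee2017}, we follow the form $p(v)=-v^THv$ through one sweep. Given $v$, put $z_0=v$, $s_i=P_iHz_{i-1}$ and $z_i=z_{i-1}-\alpha s_i$, so that $z_b=Jv$. Then
\[
p(z_i)-p(z_{i-1})=2\alpha\norm{s_i}^2-\alpha^2s_i^THs_i\ge\alpha\norm{s_i}^2 .
\]
Hence $p(Jv)\ge p(v)+\alpha\sigma^2$, where $\sigma^2=\sum_i\norm{s_i}^2$. The $s_i$ are mutually orthogonal and $P_iHv=s_i+\alpha P_iH\sum_{j<i}s_j$, so $\norm{Hv}^2\le b(1+\alpha\norm{H})^2\sigma^2$. Diagonalizing $H$ shows that $\norm{Hv}^2\ge\eta\,p(v)$, where $\eta>0$ is the least modulus of a negative eigenvalue. Together these give
\[
p(Jv)\ge(1+c)\,p(v)\quad\text{for all }v,
\qquad c=\frac{\alpha\eta}{b(1+\alpha\norm{H})^2}.
\]
Choose $v$ with $p(v)>0$. Then $\norm{H}\norm{J^kv}^2\ge(1+c)^kp(v)$ for all $k$, so the spectral radius $\lim_k\norm{J^k}^{1/k}$ is at least $\sqrt{1+c}>1$.
\end{proof}

\begin{corollary}
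Under Assumption~\ref{as:bcd}, $\mu(W_g)=0$ for coordinate and block coordinate descent.
\end{corollary}

\subsection{Manifold Gradient Descent}

Let $\cX$ be a compact smooth submanifold of $\R^D$, and let $P_x$ be the orthogonal projector onto its tangent space $\cT(x)$. We use two standard facts. The nearest-point projection $\Pi$ onto $\cX$ is smooth near $\cX$, with $\rmD\Pi(x)=P_x$ for $x\in\cX$ \cite{lewis}. The Riemannian Hessian is $\nabla_R^2f(x)v=P_x\,\rmD(\nabla_Rf)(x)v$ for $v\in\cT(x)$ \cite[Chapter 5]{absil}. The algorithm is $g(x)=\Pi(x-\alpha\nabla_Rf(x))$.

\begin{proposition}
There is a $C_{\cX,f}>0$ such that $g$ is $C^1$ and satisfies \eqref{eq:conditions} whenever $\alpha<C_{\cX,f}$.
\end{proposition}
\begin{proof}
By compactness, $g$ is defined and jointly $C^1$ in $(\alpha,x)$ for $\alpha$ near zero. At $\alpha=0$ it is the identity, so $\norm{\rmD g(x)v}=1$ on the compact set of unit tangent vectors $(x,v)$. This quantity therefore stays positive on that set for all small $\alpha$. Finally, $g$ fixes $x^*$, and the two facts give $\rmD g(x^*)=\Id-\alpha H$ on $\cT(x^*)$, which has the eigenvalue $1-\alpha h>1$.
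\end{proof}

\begin{corollary}
For $\alpha<C_{\cX,f}$, manifold gradient descent has $\mu(W_g)=0$.
\end{corollary}

\subsection{Mirror Descent}

Let $\cX$ be a convex, relatively open subset of an affine subspace of $\R^D$. We identify that subspace isometrically with $\R^d$, and take gradients, Hessians and boundaries there. Mirror descent with mirror map $\Phi$ is
\[
g(x)=\arg\max_{z\in\cX}\big\{z^T(\nabla\Phi(x)-\alpha\nabla f(x))-\Phi(z)\big\}.
\]

\begin{assumption}
\label{as:md}
$\Phi$ is $C^2$, and $\norm{\nabla\Phi(x)}\to\infty$ as $x$ tends to any point of $\partial\cX$. On $\cX$ we have $\nabla^2\Phi\succeq m\,\Id$ and $\nabla^2f\preceq L\,\Id$, where $m>0$ and $\alpha L<m$.
\end{assumption}

\begin{proposition}
Under Assumption~\ref{as:md}, $g$ is well defined, is $C^1$, and satisfies \eqref{eq:conditions}.
\end{proposition}
\begin{proof}
Strong convexity gives $\norm{\nabla\Phi(x)-\nabla\Phi(y)}\ge m\norm{x-y}$. With the inverse function theorem, this shows that $\nabla\Phi$ is a $C^1$ diffeomorphism onto an open subset of $\R^d$. The image is also closed: if $\nabla\Phi(x_n)$ converges, then $(x_n)$ is Cauchy, and its limit cannot lie in $\partial\cX$. So the image is $\R^d$, and the first-order condition for the strictly concave maximization gives $g=(\nabla\Phi)^{-1}\circ(\nabla\Phi-\alpha\nabla f)$. Thus $g$ is $C^1$ and fixes $x^*$, and
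\[
\rmD g(x)=\nabla^2\Phi(g(x))^{-1}\big(\nabla^2\Phi(x)-\alpha\nabla^2f(x)\big)
\]
is invertible, as a product of positive definite matrices. With $G=\nabla^2\Phi(x^*)$, the matrix $\rmD g(x^*)=\Id-\alpha G^{-1}H$ is similar to $\Id-\alpha G^{-1/2}HG^{-1/2}$. Since $G^{-1/2}HG^{-1/2}$ is congruent to $H$, it has a negative eigenvalue. So $\rmD g(x^*)$ has an eigenvalue greater than one.
\end{proof}

\begin{corollary}
Under Assumption~\ref{as:md}, mirror descent has $\mu(W_g)=0$.
\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

To show that the points trapped near an unstable fixed point have measure zero, one does not have to locate them. It is enough that no two of them differ by a multiple of one fixed vector, and equation \eqref{eq:stein} supplies that vector. We close with one limitation and two questions.

{\bf Structure of the trapped set.} The center-stable manifold theorem also yields a locally invariant manifold, with its smoothness and tangent space. Our argument gives none of this, and Theorem~\ref{thm:main} needs none of it.

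{\bf Varying step-sizes.} The iteration of \eqref{eq:cone} does not require the same map at each step. It requires a common ball, a common form $q$, and positive rates $r_k$ whose product tends to infinity. We have not determined how much of the non-autonomous theory of \cite{musat2026} can be recovered in this way.

{\bf Stochastic methods.} Noise that is added equally to two orbits cancels in their difference, but sampling also perturbs the differential. It would be useful to know whether a time-dependent form $q$ can replace the Lyapunov--Perron construction of \cite{qiu2026}.

\end{document}
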